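# Normal Leakage of Input-Convex Landing Maps: Depth Lower Bounds from Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The ideal denoiser of a data manifold is the gradient of a convex function. This suggests learning one input-convex network, landing with its gradient, and using its Hessian as a tangent co-metric. We show that curvature limits this design at every width. Suppose that the manifold has dimension at least two, that its shape operators at one point share no nontrivial invariant subspace, and that the landing map obeys a fixed bound on a fixed tube. Then keeping both landing error and normal leakage below a small $\theta$ requires depth at least a power of $1/\theta$, even when both errors are measured only on the manifold. The same bound holds for landing with error $\theta h$ on a tube of radius $h$, however thin. On the orthogonal group $O(n)$, for $n\ge5$ and $\theta$ below an inverse-polynomial threshold, the least depth meeting one of these two criteria lies between $\theta^{-n^2/360}$ and $\theta^{-n^2}$. In contrast, one hidden layer of polynomial width with signed output weights has no leakage on $O(n)$.

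## 1 Introduction

Optimization on a manifold known through samples needs learned substitutes for the retraction and the tangent projector. The CDC-RGD manuscript [1] uses a landing map $R$ and a normalized carré-du-champ field $\widehat G$:

$$x_{t+1}=R\big(x_t-\eta\,\widehat G(x_t)\nabla f(x_t)\big).\tag{1}$$

Its convergence theorem has a floor of order $\delta_R/\eta+\delta_G$, where $\delta_R$ and $\delta_G$ are the uniform errors of the two fields. It leaves open how small a given architecture can make these errors. The manuscript also tests a unified architecture, in which the two fields are the gradient and Hessian of one convex potential. Both its separable and its input-convex versions are reported as unsuccessful.

We ask how far the unified architecture can be improved. Convexity alone is no obstacle, since the closest-point map is the gradient of the convex function $\frac12\|y\|^2-\frac12\operatorname{dist}(y,\mathcal M)^2$. The obstacle is that the units of an input-convex network cannot cancel one another's convexity in normal directions.

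For landing maps bounded on a fixed tube, we prove: (i) width-independent floors on $\delta_R/\eta$ and $\max(\delta_R,\delta_G)$ for each manifold satisfying a curvature condition at one point; (ii) depth bounds on $O(n)$, a benchmark of [1], that match up to an absolute factor in the exponent at high accuracy; and (iii) examples showing that both the sign constraints and a curvature hypothesis are needed. The bounds concern representation. They do not apply to the separately parameterized networks that form the primary method of [1].

## 2 Problem and extrinsic geometry

Let $\mathcal M\subset\mathbb R^D$ be a smooth compact manifold without boundary, of dimension $d\ge2$, codimension $m$ and reach $\tau$. Write $P_p$ for its tangent projector, $\pi$ for its closest-point map and $T_h$ for its closed tube of radius $h$. Fix $0<\tau_0\le\min(1,\tau/2)$ and $B\ge2$.

A *potential of depth* $0$ is an affine function. A potential of depth $\ell+1$ is a finite sum $g_0+\sum_i\sigma_i(g_i)$, where the $g_i$ have depth $\ell$ and each $\sigma_i:\mathbb R\to\mathbb R$ is convex and nondecreasing. This includes input-convex networks [2] of any width, with skip connections and arbitrary such activations. Separable convex potentials have depth one.

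For a potential $\varphi$, let $R(y)$ be any choice of subgradient. When $\varphi$ is $C^2$, put $\widehat G=\nabla^2\varphi/(\lambda_{\max}(\nabla^2\varphi)+\zeta)$ with $0<\zeta\le1$. We call $\varphi$ *bounded* if $\|R(y)-y\|\le B$ on $T_{\tau_0}$. It is *$\theta$-accurate* if it is bounded and meets at least one of two criteria:

- **(M)** $\varphi$ is $C^2$, and $\|R(p)-p\|\le\theta$ and $\|(I-P_p)\widehat G(p)\|_{\rm op}\le\theta$ for all $p\in\mathcal M$.
- **(T)** $\|R-\pi\|\le\theta h$ on $T_h$, for some $h\in(0,\tau_0]$.

The second quantity in (M) is the normal leakage of [1], in operator norm. Let $L^*(\theta)$ be the least depth of a $\theta$-accurate potential.

Let $A_\nu$ be the shape operator at $p$ for the normal vector $\nu$. We call $p$ *irreducible* if no nonzero proper subspace of $T_p\mathcal M$ is invariant under every $A_\nu$. Its *index* is

$$k=\min_{0\ne v\in T_p\mathcal M}\dim\operatorname{span}\{v,\ A_\nu v:\nu\perp T_p\mathcal M\}.$$

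Irreducibility implies $k\ge2$. For $m\ge2$, almost every second fundamental form is irreducible: one shape operator has simple spectrum, and another has no zero entry in its eigenbasis. For $m\ge2d-2$, almost every form has $k=d$. Indeed, $k<d$ means that the form vanishes on some orthonormal pair, which imposes $m$ equations on a family of pairs of dimension $2d-3$.

## 3 Method

Near an irreducible point, a gradient field without leakage must equal $\lambda p+\text{constant}$ on $\mathcal M$. A rectified unit has zero gradient where it switches off, so a nontrivial unit with little leakage can switch off only on a small set. A network whose units never switch off is affine. We make this tension quantitative with a random linear test.

### 3.1 Coordinates and constants

Place the irreducible point at the origin. Write $\mathcal M$ locally as $p(x)=(x,\chi(x))$, with $\chi(0)=0$ and $\nabla\chi(0)=0$. The vectors $n_j=(-\nabla\chi_j,e_j)$, $j\le m$, span the normal space. For $J\in\mathbb R^{D\times d}$ with columns $J_i$, let $\mathcal A(x)J$ be the list of numbers

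$$\langle n_j,J_i\rangle,\qquad \langle\partial_ln_j,J_i\rangle-\langle\partial_in_j,J_l\rangle,\qquad \langle\partial_lp,J_i\rangle-\langle\partial_ip,J_l\rangle .$$

The Jacobian $\nabla p(x)$ lies in $\ker\mathcal A(x)$. A matrix in $\ker\mathcal A(0)$ has zero lower block, and its upper $d\times d$ block is symmetric and commutes with all shape operators. The eigenspaces of that block are invariant, so it is scalar.

Choose $\Xi\ge2$ to bound $D$, $B$, $1/\tau_0$, the reciprocal of the least nonzero singular value of $\mathcal A(0)$, and all partial derivatives of $\chi$ up to order four on $\|x\|\le1/\Xi$, where we require $\chi$ to be defined. Unless stated otherwise, $O(\cdot)$, $\lesssim$ and $\gtrsim$ hide factors $\Xi^C$ with $C$ absolute.

Let $\mathbb B$ be the closed ball of radius $\tau_0/(8\sqrt D)$ about the origin. Put $s=\Xi^{-C_0}$ and $Q=[-2s,2s]^d$. For a large absolute $C_0$, we have $\|n_j\|\le2$ on $Q$, and the $2s$-neighborhood of $p(Q)$ lies in $\mathbb B$. Moreover, on the hyperplane $(\ker\mathcal A(0))^\perp$, the least singular value of $\mathcal A(x)$ is at least $1/(2\Xi)$. Let $\mathcal A^+(x)$ be the pseudoinverse of this restriction. It and its first two derivatives are $O(1)$, and

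$$J=\lambda(J)\nabla p+\mathcal A^+\mathcal AJ,\qquad \lambda(J)=\frac1d\sum_{i\le d}J_{ii}.\tag{2}$$

### 3.2 Three linear diagnostics

Fix a scale $r\in(0,s]$. No constant in the analysis of the test will depend on $r$. For $x,y\in Q$, with $p=p(x)$ and $\tilde p=p(y)$, define

$$
\begin{aligned}
N_x(g)&=r^{-2}\sum_{j\le m}\big[g(p+rn_j)+g(p-rn_j)-2g(p)\big],\\
V_x(g)&=\sum_{i\le D}\big[g(p+\tfrac{\tau_0}2e_i)+g(p-\tfrac{\tau_0}2e_i)-2g(p)\big],\\
\Lambda_{x,y}(g)&=r^{-1}\big[g(p)-g(p+r(\tilde p-p))+g(\tilde p)-g(\tilde p+r(p-\tilde p))\big].
\end{aligned}
$$

These measure normal convexity, total convexity and convexity along a chord. Each is linear in $g$, vanishes on affine functions and is nonnegative on convex functions. For convex $g$,

$$\Lambda_{x,y}(g)\le\langle q-\tilde q,p-\tilde p\rangle\tag{3}$$

for any subgradients $q,\tilde q$ at $p,\tilde p$. The reverse inequality holds for subgradients at the two inner evaluation points. For a segment $\gamma\subset Q$, let $N_\gamma$ be the mean of $N_x$ along $\gamma$.

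### 3.3 Random probes

Let $\rho\le\Xi^{-C_2}$, where the absolute constant $C_2$ is chosen last. Let $\kappa$ be the product density on $[-\rho,\rho]^d$ with factors proportional to $(1-\xi_i^2/\rho^2)^8$. A *probe* $\omega\subset Q$ is built as follows.

1. Draw $a_1,a_2,a_3$ independently and uniformly from $[-s,s]^d$. Let $\Gamma:[0,1]\to Q$ traverse $[a_1,a_2]$ and then $[a_2,a_3]$, affinely on each half.
2. To form a *branch*, draw $t$ uniformly and $\xi\sim\kappa$, and set $y=\Gamma(t)+\xi$. The branch consists of the stem $[\Gamma(t),y]$ and the $d$ arms $[y-2\rho e_i,y+2\rho e_i]$. Its root is $\Gamma(t)$ and its tip is $y$.
3. Attach $2K$ independent branches to $\Gamma$, with tips $y_1,\dots,y_{2K}$, where $K=\lceil\rho^{-9}\rceil$.

Our test is

$$F_\omega(g)=\frac1K\sum_{i\le K}\Lambda_{y_i,y_{K+i}}(g)-\frac{s^2}{100DB}V_{a_1}(g)-\rho^{-8}\sum_\gamma N_\gamma(g),\tag{4}$$

where $\gamma$ runs over all $O(\rho^{-9})$ segments of $\omega$.

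The sets on which a unit can switch off cheaply are

$$Z_t(c,b)=\Big\{x\in Q:\ \max_j|\langle n_j,p-c\rangle|\le t,\quad \big|\|p-c\|^2-b\big|\le t\Big\}.$$

Let $\beta(t)$ be the supremum, over $\|c\|\le\Xi^{C_1}$ and $b\in\mathbb R$, of the probability that $[a_1,a_2]$ meets $Z_t(c,b)$. Put $\varepsilon=\beta(\Xi^{C_1}\rho)+2e^{-1/\rho}$. The following lemma holds for a sufficiently large absolute $C_1$ and is proved in Appendix A.

**Lemma 1 (One unit).** *For every convex $u:\mathbb R^D\to[0,\infty)$ there are events $\mathcal E_1,\mathcal E_3$ with $\Pr(\mathcal E_i\mid a_i)\le\varepsilon$ such that, whenever $u\circ p$ has a zero on $\omega$,*

$$F_\omega(u)\le\Xi^{C_1}\big(\mathbf 1_{\mathcal E_1}V_{a_1}(u)+\mathbf 1_{\mathcal E_3}V_{a_3}(u)\big).$$

## 4 Depth analysis

**Theorem 2 (Curvature forces depth).** *Suppose $\mathcal M$ has an irreducible point of index $k$. There are $c,C,\theta_0>0$, depending only on $\mathcal M,\tau_0,B$, such that*

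$$c\,\theta^{-(k-1)/36}\le L^*(\theta)\le C\,\theta^{-d}\qquad(0<\theta\le\theta_0).$$

*Criterion (M) can be met with depth $C\theta^{-2d}$.*

*Proof.* **Removing layers.** We claim that every potential $g$ of depth $\ell$ and every relatively open $U\subset Q$ satisfy

$$\mathbb E\big[\mathbf 1_{\omega\subset U}F_\omega(g)\big]\le2\ell\,\Xi^{C_1}\varepsilon\;\mathbb E\big[\mathbf 1_{a_1\in U}V_{a_1}(g)\big].\tag{5}$$

Both sides are continuous under locally uniform convergence. On a compact interval, a convex nondecreasing activation is a uniform limit of constants plus nonnegative combinations of shifted ReLUs. We may therefore assume that all activations are ReLUs.

For $\ell=0$ both sides vanish. For the induction step, linearity and $V\ge0$ reduce the claim to $u=\max(g,0)$, where $g$ has depth $\ell-1$. Put $U'=U\cap\{g\circ p>0\}$. We have $u\ge g$ everywhere, with equality on $p(U')$. In $\Lambda$ the positive coefficients sit at the base points, and in $N$ and $V$ the negative ones do. Hence

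$$F_\omega(u)\le F_\omega(g)\ \text{ if }\omega\subset U',\qquad V_x(g)\le V_x(u)\ \text{ if }x\in U'.$$

By induction, the probes inside $U'$ contribute at most $2(\ell-1)\Xi^{C_1}\varepsilon\,\mathbb E[\mathbf 1_{a_1\in U}V_{a_1}(u)]$. Every other probe inside $U$ contains a zero of $u\circ p$ and has $a_1,a_3\in U$. By Lemma 1, these probes contribute at most $2\Xi^{C_1}\varepsilon\,\mathbb E[\mathbf 1_{a_1\in U}V_{a_1}(u)]$. This proves (5).

**Testing an accurate potential.** Let $\varphi$ be $\theta$-accurate of depth $L$, and take $\rho=\theta^{1/18}$. Boundedness gives $V_x(\varphi)\le2DB$. Two roots lie on the same half of $\Gamma$ with probability $1/2$, so

$$\mathbb E\|p(y_1)-p(y_{K+1})\|^2\ge\tfrac12\cdot\tfrac16\cdot\tfrac23ds^2\ge s^2/9.$$

Under (T), take $r=sh$. Since $\pi(p\pm rn_j)=p$, convexity gives

$$N_x(\varphi)\le r^{-1}\sum_j\langle R(p+rn_j)-R(p-rn_j),n_j\rangle\le4m\theta/s.$$

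The inner points of $\Lambda$ lie in $T_h$ and project within $2r\|p-\tilde p\|$ of the endpoints. The reverse of (3) thus gives $\Lambda_{x,y}(\varphi)\ge(1-4r)\|p-\tilde p\|^2-2\theta$.

Under (M), let $r\to0$ and write $H=\nabla^2\varphi(p(x))$. The diagnostics converge uniformly, with limits satisfying

$$\Lambda_{x,y}\ge\|p-\tilde p\|^2-2\theta,\qquad N_x=\sum_jn_j^\top Hn_j\le4m\theta(\|H\|+1).$$

Also $\|H\|\le\operatorname{tr}(PH)+m\theta(\|H\|+1)$. Since $m\theta\le1/2$ and $\nabla p\,\nabla p^\top\succeq P$,

$$\|H\|\le1+2\sum_i\langle\partial_i(R\circ p),\partial_ip\rangle .$$

Integration by parts shows that the right side has mean $O(1)$ on any axis-parallel cube in $Q$ of side at least $s$. A point at a fixed relative position on a probe segment depends on one of the $a_i$ with weight at least $1/2$. Its law is therefore a mixture of uniform laws on such cubes.

In both cases $\mathbb EN_\gamma(\varphi)\lesssim\theta$. Hence

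$$\mathbb EF_\omega(\varphi)\ge s^2/10-s^2/50-O(\rho^{-17}\theta)\ge s^2/20.$$

Applying (5) with $U=Q$ yields

$$L\gtrsim\big(\beta(\Xi^{C_1}\rho)+2e^{-1/\rho}\big)^{-1},\qquad \rho=\theta^{1/18}\le\Xi^{-C_2}.\tag{6}$$

Appendix B shows that $\beta(t)\le Ct^{(k-1)/2}$ for small $t$, with $C$ depending on $\mathcal M,\tau_0,B$. This proves the lower bound.

**Upper bounds.** Take an $\epsilon$-net $\mathcal N\subset\mathcal M$ of size at most $C\epsilon^{-d}$, and set

$$\varphi(y)=\max_{z\in\mathcal N}\big(\langle z,y\rangle-\tfrac12\|z\|^2\big).$$

The identity $\max(g,a)=a+\max(g-a,0)$ realizes $\varphi$ with depth below $|\mathcal N|$, as in [3]. Its subgradients at $y$ are convex combinations of the net points nearest to $y$. For $y\in T_{\tau_0}$ and $z\in\mathcal M$, Federer's inequality $\|(I-P_p)(z-p)\|\le\|z-p\|^2/(2\tau)$ [4] gives, with $p=\pi(y)$,

$$\tfrac12\|z-p\|^2\le\|y-z\|^2-\|y-p\|^2\le\tfrac32\|z-p\|^2 .$$

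Thus $\|R-\pi\|\le2\epsilon$ on $T_{\tau_0}$, and $\epsilon=\theta\tau_0/2$ gives boundedness and (T).

For (M), mollify $\varphi$ at radius $\sqrt\epsilon$. At $p\in\mathcal M$, the gradient and Hessian are then within $C\sqrt\epsilon$ of $p$ and $P_p$. Replace the ReLUs by sufficiently sharp softplus functions, and then replace the convolution by a fine Riemann sum. These changes are arbitrarily small in $C^2(T_{\tau_0})$ and preserve depth. Taking $\epsilon=c\theta^2$ finishes the proof. ∎

When $k=d$, the theorem determines $\log L^*(\theta)$ up to an absolute factor as $\theta\to0$. It also limits the guarantee of [1]. On such a manifold with an irreducible point, every bounded potential of depth $L\ge1$ has landing error

$$\delta_R\ge c\,h\,L^{-36/(k-1)}\quad\text{on }T_h,\qquad 0<h\le\tau_0.$$

The convergence theorem of [1], applied on $T_h$, requires $\eta\sup\|\nabla f\|<h$. No choice of width, tube or step size can therefore remove its term $\delta_R/\eta$ at fixed depth. For $C^2$ potentials, leakage is at most $\delta_G=\sup_{\mathcal M}\|\widehat G-P\|$. So $\max(\delta_R,\delta_G)\ge cL^{-36/(k-1)}$, even with both errors measured on $\mathcal M$.

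## 5 Benchmark manifolds

### 5.1 The orthogonal group

**Theorem 3.** *There is an absolute constant $C$ such that, for $n\ge5$ and $\mathcal M=O(n)$ with the Frobenius norm,*

$$\theta^{-n^2/360}\le L^*(\theta)\le\theta^{-n^2}\qquad\text{whenever }0<\theta\le\big(\tau_0/(nB)\big)^C.$$

*Proof.* At the identity, tangent vectors are skew matrices $\Omega$, and $\chi(\Omega)=(I+\Omega^2)^{1/2}-I$. Its first four derivatives are bounded by an absolute constant on $\|\Omega\|\le1/2$. The shape operators are $-\frac12\mathcal S_Y$, where $\mathcal S_Y\Omega=Y\Omega+\Omega Y$ and $Y$ is symmetric.

Use the basis $e_a\wedge e_b$. The product $\mathcal S_{e_ae_a^\top}\mathcal S_{e_be_b^\top}$ projects onto $e_a\wedge e_b$. For distinct $a,b,c$, the operator $\mathcal S_{e_be_c^\top+e_ce_b^\top}$ sends $e_a\wedge e_b$ to $e_a\wedge e_c$. Every matrix unit in this basis is therefore, up to sign, a product of at most four of these operators, each of norm at most two. A matrix commuting with them up to error $\epsilon$ has entries within an absolute multiple of $\epsilon$ of a scalar matrix. Thus the identity is irreducible, and $\Xi$ can be taken polynomial in $nB/\tau_0$.

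We next bound $\beta$. Let $X$ be Haar distributed, let $Y$ be any fixed matrix, and put $l=\lfloor(n-1)/2\rfloor$. We claim that, for $t\le1/2$,

$$\Pr\big(\|\operatorname{sym}(X^\top Y)-I\|\le t\big)\le n^{Cn^2}t^{l(l+1)/2}.\tag{7}$$

Let $X_1,Y_1$ consist of the first $l$ columns. If the event is nonempty, then $\|Y_1v\|\ge\langle X_1v,Y_1v\rangle\ge1/2$ for unit $v$. Write $Y_1=U\Sigma$, with orthonormal columns in $U$ and $\Sigma\succeq I/2$.

The matrix $W=X_1^\top U$ is distributed as an $l\times l$ corner of a Haar matrix. Its density is proportional to $\det(I-W^\top W)^{(n-2l-1)/2}$ on $\|W\|_{\rm op}<1$ [5]. This expression is at most $1$, and at least $1/2$ when $\|W\|_F\le1/n$. The normalized density is thus at most $n^{Cn^2}$.

The event forces $\|\operatorname{sym}(W\Sigma)-I\|\le t$. For symmetric $\Delta$ we have $\langle\operatorname{sym}(\Delta\Sigma),\Delta\rangle\ge\frac12\|\Delta\|^2$. Given the skew part of $W$, its symmetric part is therefore confined to a set of diameter $4t$. This proves (7).

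Now put $X=I+p(x)$ and $Y=I+c$. The normal component of $X-Y$ has norm $\|\operatorname{sym}(X^\top Y)-I\|$. If $[a_1,a_2]$ meets $Z_t(c,b)$, this norm is $O(t)$ at one of $\lceil1/t\rceil$ equally spaced points of the segment. Each of these points has density at most $s^{-d}$. Lebesgue measure in the chart is at most Riemannian volume, and $\operatorname{vol}O(n)\le n^{Cn^2}$. Therefore

$$\beta(t)\le\Xi^{Cn^2}t^{l(l+1)/2-1}\le\Xi^{Cn^2}t^{n^2/18},$$

where the last step uses $n\ge5$. For $\rho$ below a fixed negative power of $\Xi$, (6) gives $L\ge\rho^{-n^2/20}=\theta^{-n^2/360}$.

Finally, the exponential map is $1$-Lipschitz on skew matrices and maps the ball of radius $\pi\sqrt n$ onto $SO(n)$. So $O(n)$ has $\epsilon$-nets of size $(C\sqrt n/\epsilon)^{n(n-1)/2}$. The construction in Theorem 2 gives the upper bound. ∎

**Signed weights.** The classical Newton–Schulz map $\frac32X-\frac12XX^\top X$ is the gradient of $\frac34\|X\|^2-\frac18\|X^\top X\|^2$. It satisfies the boundedness condition and fixes $O(n)$. Its derivative there is $V\mapsto\frac12(V-XV^\top X)=P_XV$, so both errors in (M) vanish. By polarization, each quartic monomial is a signed combination of at most sixteen fourth powers of linear forms. This function is therefore a difference of two depth-one potentials with at most $Cn^4$ units.

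### 5.2 The torus

A hypersurface has no irreducible point, and it can be much easier.

**Proposition 4.** *For a torus of revolution in $\mathbb R^3$ and fixed $h\le\tau_0$, the infimum of $\sup_{T_h}\|R-\pi\|$ is zero at depth two and positive at depth one.*

*Proof.* Let $r_1>r_2$ be the radii, and let $\varrho=(y_1^2+y_2^2)^{1/2}=\frac12\int_0^{2\pi}(y_1\cos t+y_2\sin t)_+\,dt$. Up to constants, the potential of $\pi$ is

$$r_1\varrho+r_2\sqrt{(\varrho-r_1)^2+y_3^2}=(r_1-r_2)\varrho+r_2\int_{-\pi/2}^{\pi/2}\big((\varrho-r_1)\cos t+y_3\sin t\big)_+dt+\text{const}.$$

Riemann sums give depth-two potentials converging locally uniformly. By convexity, their subgradients converge uniformly on $T_h$.

Suppose depth-one errors also tend to zero. After approximating activations and adding constants, we obtain ReLU sums converging uniformly on $T_h$ to the potential of $\pi$. Their Hessians have the form $\int\nu_H\nu_H^\top\,\mathrm{area}|_H\,d\mu(H)$, where $\mu\ge0$ is a measure on planes $H$ with unit normals $\nu_H$. The Laplacians have bounded mass on $T_{3h/4}$, so the planes meeting $T_{h/2}$ have bounded mass. A weak limit represents $\nabla\pi$ in the same form inside $T_{h/2}$.

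Since $\nabla\pi$ annihilates normals, almost every contributing plane contains the normal line through each of its points inside $T_{h/2}$. A non-equatorial plane meets the core circle at most twice. Two of its normal lines then come from the same meridian circle, so it is a meridian plane. Off the equatorial plane, the represented Hessian has rank at most one. But $\nabla\pi$ has rank two. ∎

## 6 Scope and limitations

The exponents are not optimized, and Theorem 2 leaves more than a constant-factor gap in the exponent when $k\ll d$. The accuracy threshold in Theorem 3 is inverse-polynomial, but it is too small to give a numerical prediction for the experiments of [1]. The lower bounds concern landing error and leakage, and hence the guarantee for (1). They do not assert that every run of (1) fails. Nor do they cover compositions of several landing maps, or networks with multivariate maximum gates. Manifolds without an irreducible point are not classified here.

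## 7 Related work

Kharitenko et al. [6] show that the gradient and Hessian of the ideal denoising potential approximate the closest-point map and its derivative. Their optimization guarantees, like that of [1], assume uniformly accurate learned fields. Bamberger et al. [7] discuss topological obstructions to low-rank carré-du-champ factors and prove that rank $2d-1$ suffices. Our obstruction is local and is determined by the second fundamental form.

The closest depth bounds are those of Bakaev et al. [8] for exact representation of piecewise linear functions. They work backward through the network, using rigidity under Minkowski sums and the fact that a ReLU adds one vertex. Our induction (5) is an analytic relative of that argument. Bakaev, Brunck and Yehudayoff [9] prove that approximating a simplex needs depth logarithmic in the dimension, in a stronger network model. Park and Kim [10] give size bounds for approximating convex functions. Criterion (M) differs from these settings because it imposes accuracy only on a set of measure zero.

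Maps whose differentials are symmetric tangent operators are the classical Combescure transforms, described by commuting Codazzi tensors [11]. Equation (2) is a quantitative form of that description at an irreducible point. The depth-one argument in Proposition 4 follows the standard compactness argument for zonoids.

## 8 Conclusion

One irreducible point gives bounded input-convex landing maps an error floor that width cannot lower. On $O(n)$, inverse-polynomial accuracy of sufficiently high degree requires depth exponential in the dimension, although a small signed network is exact on the manifold. This gives a representational reason to learn the landing map and the positive semidefinite tangent field separately, as the primary method of [1] does.

## A Proof of Lemma 1

**Normalization.** We may assume that $u\circ p$ has a zero in $Q$. Fix $x\in Q$, and let $g$ be a supporting affine function of $u$ at $p(x)$. Then $0\le u-g\le V_x(u)$ on the cross-polytope with vertices $p(x)\pm\frac{\tau_0}2e_i$. This polytope contains the $\tau_0/(4\sqrt D)$-neighborhood of $\mathbb B$. So all subgradients of $u-g$ on $\mathbb B$ are $O(V_x(u))$. At a zero of $u$, one of them is $-\nabla g$. Hence all subgradients of $u$ on $\mathbb B$ are $O(V_x(u))$.

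If they all vanish, then $F_\omega(u)\le0$. Otherwise rescale $u$ so that their largest norm is one. By (3),

$$0\le\Lambda_{x,y}(u)\le1,\qquad V_x(u)\gtrsim1\qquad(x,y\in Q).$$

It now suffices to cover the event

$$\{u\circ p\text{ has a zero on }\omega,\ \ F_\omega(u)>0\}\tag{8}$$

by $\mathcal E_1\cup\mathcal E_3$. Call a segment *good* if $N_\gamma(u)\le\rho^8$. On (8), every segment of $\omega$ is good.

Let $q(x)$ be the least-norm subgradient of $u$ at $p(x)$. It is Borel and vanishes wherever $w=u\circ p$ does. Put $S_j=\langle q,n_j\rangle$. The subgradient inequality gives $\partial_iw=\langle q,\partial_ip\rangle$ almost everywhere.

**Step 1: good segments.** Parametrize a good segment affinely by $[0,1]$, fix $j$, and write $n=n_j$. Define

$$v=\langle q,\dot n\rangle,\qquad \Psi(t)=S_j(t)-\int_0^tv .$$

We claim that

$$\sup\Psi-\inf\Psi\lesssim\rho^4.\tag{9}$$

Let $M(t,t')=\langle q(t')-q(t),p(t')-p(t)\rangle\ge0$. Two applications of the subgradient inequality give

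$$u(p(t)\pm rn(t))\ge u(p(t))-M(t,t')\pm r\langle q(t'),n(t)\rangle .$$

Add the inequality $u(p(t)\mp rn(t))\ge u(p(t))\mp r\langle q(t),n(t)\rangle$. This yields

$$|\langle q(t')-q(t),n(t)\rangle|\le rN_{x(t)}(u)+M(t,t')/r.\tag{10}$$

Put $\Delta=\rho^4r$. If $|t-t'|\le\Delta$, then $M\lesssim\Delta$, so $|\Psi(t')-\Psi(t)|\le rN_{x(t)}(u)+O(\rho^4)$. Average over $t$ in a window of length $\Delta$ containing $t'$. Since $rN_\gamma/\Delta\le\rho^4$, every value $\Psi(t')$ is within $O(\rho^4)$ of a window average.

The averages over the windows starting at $t_1$ and $t_2$ differ by $\Delta^{-1}\int_{t_1}^{t_2}[\Psi(t+\Delta)-\Psi(t)]\,dt$. The integrand equals

$$\langle q(t+\Delta)-q(t),n(t)\rangle+\Big[\Delta v(t+\Delta)-\int_t^{t+\Delta}v\Big]+O(\Delta^2).$$

The bracket integrates to $O(\Delta^2)$, because $v$ is bounded and shifts cancel away from the endpoints. A shift of variable also gives

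$$\int_0^{1-\Delta}M(t,t+\Delta)\,dt=\int_\Delta^{1-\Delta}\langle q(t),2p(t)-p(t-\Delta)-p(t+\Delta)\rangle\,dt+O(\Delta^2)\lesssim\Delta^2 .$$

By (10), the two averages differ by at most $rN_\gamma/\Delta+O(\Delta/r)\lesssim\rho^4$. This proves (9). In particular, any two points of a good segment satisfy

$$|S_j(x)-S_j(x')|\lesssim\|x-x'\|+\rho^4.\tag{11}$$

**Step 2: sampling.** Condition on $a_1,a_2,a_3$. Let $\mu(t)$ be the probability that a branch rooted at $\Gamma(t)$ has a segment that is not good. Let $\mathcal E_0$ be the event that at least one of the following holds:

- $\int_0^1\mu>\rho^8$, but all sampled branches are good.
- The first term of (4) exceeds its conditional mean by more than $\rho$.

By independence and Hoeffding's inequality, $\mathcal E_0$ has conditional probability at most $(1-\rho^8)^{2K}+e^{-2K\rho^2}\le2e^{-1/\rho}$. From now on, assume that (8) holds and $\mathcal E_0$ fails. Thus $\int_0^1\mu\le\rho^8$.

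**Step 3: rigidity along the path.** Define the distributions

$$E_{ji}=\langle n_j,\partial_iq\rangle=\partial_iS_j-\langle q,\partial_in_j\rangle .$$

The three groups of entries of $\mathcal A\nabla q$ are $E_{ji}$, then $\partial_lE_{ji}-\partial_iE_{jl}$, and finally $\partial_i\partial_lw-\partial_l\partial_iw=0$. By (2),

$$\partial_iq_l=\lambda\delta_{il}+\mathcal R_{li}\qquad(i,l\le d),\tag{12}$$

where $\lambda=\lambda(\nabla q)$ and $\mathcal R=\mathcal A^+\mathcal A\nabla q$ is linear in $E$ and its first derivatives.

Let $z$ be a $C^1$ test function supported in $\Gamma(t)+[-\rho,\rho]^d$. On each line through this cube parallel to $e_i$, form the antiderivative $\Psi$ from Step 1, normalized to vanish at the midpoint. Fubini's theorem gives $\langle E_{ji},z\rangle=-\int\Psi\,\partial_iz$. The arm centered at $y$ covers the entire intersection of its line with the cube. So $|\Psi(y)|\lesssim\rho^4$ if that arm is good, and $|\Psi(y)|\lesssim1$ in any case.

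Every partial derivative $\kappa'$ of $\kappa$ of order at most three satisfies $\int(\kappa')^2/\kappa\lesssim\rho^{-6}$. Write a bar for convolution with $\kappa$. Moving derivatives onto the test function and applying Cauchy–Schwarz gives

$$\big(\|\bar E\|+\|\bar{\mathcal R}\|+\|\nabla\bar{\mathcal R}\|\big)(\Gamma(t))\lesssim\rho^{-3}\big(\rho^8+\mu(t)\big)^{1/2}.\tag{13}$$

The right side has integral $O(\rho)$.

Since $d\ge2$, for each $i$ we can pick $l\ne i$. Equality of mixed partials in (12) gives

$$\partial_i\bar\lambda=\partial_l\bar{\mathcal R}_{li}-\partial_i\bar{\mathcal R}_{ll}.$$

Fix $a\in\{a_1,a_3\}$, and put

$$\lambda_a=\bar\lambda(a),\qquad q^*(x)=\bar q(a)+\lambda_a\big(p(x)-p(a)\big).$$

Integrating from $a$ with (13) shows that $\bar\lambda=\lambda_a+O(\rho)$ on $\Gamma$. Integrating (12) then shows that the first $d$ coordinates of $\bar q-q^*$ are $O(\rho)$ on $\Gamma$.

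For the remaining coordinates, use

$$\partial_i\bar S_j=\langle\bar q,\partial_in_j\rangle+\bar E_{ji}+O(\rho),\qquad \partial_i\langle q^*,n_j\rangle=\langle q^*,\partial_in_j\rangle .$$

Only the first $d$ coordinates of $\partial_in_j$ are nonzero, and $\bar S_j=\langle\bar q,n_j\rangle+O(\rho)$ everywhere. A further integration gives

$$\bar S_j=\langle q^*,n_j\rangle+O(\rho),\qquad \bar q=q^*+O(\rho)\qquad\text{on }\Gamma.\tag{14}$$

**Step 4: the scale is positive.** By (3) and (14), the conditional mean of the first term of (4) is at most

$$\lambda_a\iint\|p(\Gamma(t))-p(\Gamma(t'))\|^2\,dt\,dt'+O(\rho).$$

That mean is $\gtrsim1$, because $F_\omega(u)>0$, $V_{a_1}(u)\gtrsim1$ and $\mathcal E_0$ fails. Hence $\lambda_a\ge\Xi^{-C}$ for an absolute $C$.

Put $c_a=p(a)-\bar q(a)/\lambda_a$, so that $\|c_a\|\lesssim1$ and $q^*=\lambda_a(p-c_a)$. Integrating $\partial_i\bar w=\langle\bar q,\partial_ip\rangle+O(\rho)$ gives

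$$\bar w=\tfrac12\lambda_a\big(\|p-c_a\|^2-b_a\big)+O(\rho)\qquad\text{on }\Gamma,\tag{15}$$

where $b_a$ is chosen to make the error vanish at $a$. The quantities $\lambda_a,c_a,b_a$ depend on the probe only through $a$.

**Step 5: locating the zero.** Let $x_*\in\omega$ be a zero of $w$. Then $q(x_*)=0$, so every $S_j(x_*)=0$. Let $\Gamma(t_*)$ be the root of its branch, or $x_*$ itself if it lies on $\Gamma$. Since $\int\mu\le\rho^8$, some $t'$ within $\rho$ of $t_*$ has $\mu(t')\le\rho$.

The points $x_*$ and $\Gamma(t')$ are joined by at most four pieces of good segments, of total length $O(\rho)$. By (11), $S_j(\Gamma(t'))=O(\rho)$. Applying (11) to the good stems rooted at $\Gamma(t')$ gives $\bar S_j(\Gamma(t'))=O(\rho)$. Also $\bar w(\Gamma(t'))=O(\rho)$, since $w$ is Lipschitz. By (14) and (15),

$$\Gamma(t')\in Z_{\Xi^{C_1}\rho}(c_a,b_a)\qquad\text{for both }a=a_1\text{ and }a=a_3 .$$

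Let $\mathcal E_1$ be the union of $\mathcal E_0$ with the event that $\lambda_{a_1}\ge\Xi^{-C}$ and $[a_2,a_3]$ meets this set for $a=a_1$. Define $\mathcal E_3$ likewise, using $a_3$ and $[a_1,a_2]$. The point $\Gamma(t')$ lies on one of these two segments, so the events cover (8). Each segment is independent of the opposite endpoint, which gives $\Pr(\mathcal E_i\mid a_i)\le\varepsilon$. ∎

## B The hitting probability

Here constants may depend on $\mathcal M$ and $\Xi$. A ball of radius $\varrho$ meets $[a_1,a_2]$ with probability at most $C\varrho^{d-1}$. To see this, take a union bound over points spaced at most $\varrho$ apart, each of density at most $s^{-d}$.

The part of $Z_t(c,b)$ where $\|p-c\|\le\sqrt t$ lies in a ball of radius $\sqrt t$. It contributes at most $Ct^{(d-1)/2}$. Divide the rest into dyadic pieces $Z^\varrho$ on which $\varrho\le\|p-c\|\le2\varrho$, where $\sqrt t\le\varrho\le C$. Each piece lies in a ball of radius $2\varrho$.

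Consider the map

$$\Phi=\big((\langle n_j,p-c\rangle)_j,\ \|p-c\|^2\big),$$

whose second derivatives are bounded. At $x_0\in Z^\varrho$, the vector $p-c$ is within $Ct$ of a tangent vector $v$. Up to an error $Ct$, the differential of $\Phi$ there is

$$\xi\mapsto\big((-\langle A_{n_j}v,\nabla p\,\xi\rangle)_j,\ 2\langle v,\nabla p\,\xi\rangle\big).$$

At the origin this map has rank at least $k$ for every $v\ne0$. Enlarge $\Xi$ if necessary, so that $Q$ is small. By compactness and continuity, for small $t$ the $k$th singular value of $\nabla\Phi(x_0)$ is at least $c_0\varrho$, for a constant $c_0>0$.

Let $\Pi$ project onto the top $k$ right singular vectors. For $x,x'\in Q$ within a sufficiently small multiple of $\varrho$ from $x_0$,

$$\|\Phi(x)-\Phi(x')\|\ge\tfrac12c_0\varrho\big(\|\Pi(x-x')\|-\|(I-\Pi)(x-x')\|\big).$$

Thus two such points of $Z^\varrho$ are within $Ct/\varrho$ whenever their $(I-\Pi)$-components are within $t/\varrho$. A bounded number of these neighborhoods cover $Z^\varrho$. So $Z^\varrho$ is covered by $C(\varrho^2/t)^{d-k}$ balls of radius $Ct/\varrho$, and it is hit with probability at most

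$$C(\varrho^2/t)^{d-k}(t/\varrho)^{d-1}=C\varrho^{d-k}(t/\varrho)^{k-1}.$$

Since $2\le k\le d$, summing over dyadic $\varrho$ gives $\beta(t)\le Ct^{(k-1)/2}$. ∎
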